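# Smoothed ℓ₀ Low Rank and Sparse Decomposition: Convergence at Linear Rank without a Minimization Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zarmehi, Amini and Marvasti separate a low-rank matrix from a sparse one by gradient steps on a smoothed ℓ₀ cost. Their convergence theorem assumes that every inner loop reaches a global minimum. We remove this assumption for a two-width version of their iteration. For a random column space and random outlier signs, it converges geometrically from zero when the rank is proportional to the dimension and a constant fraction of every row and column is corrupted. The outlier locations, their magnitudes and the condition number are arbitrary, and no logarithmic factor is lost. We also find the exact limit of the smoothed cost itself. For generic n × n data of rank ρn with a random support of density p, its global minimizers recover the decomposition for a suitable weight if p < (1 − ρ)², and for no weight if p > (1 − ρ)².**

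***Index Terms*—Concentration of measure, graduated non-convexity, low rank recovery, robust PCA, smoothed ℓ₀ norm.**

## I. Introduction

Separating a background from moving objects, or a face from its shadows, leads to the model
$$Y=L_o+E_o\in\mathbb R^{m\times n},\qquad m\ge n,$$
where $L_o$ has rank $r$ and $E_o$ is sparse. Neither the rank nor the support is known.

### A. Approach

Zarmehi, Amini and Marvasti [1] start from
$$\mathcal P_0:\quad \min\ \operatorname{rank}(L)+\lambda\|E\|_0\quad\text{subject to}\quad L+E=Y.$$
They smooth both terms at a width $\delta$ and take gradient steps while $\delta$ decreases. Their Theorem 1 shows that thresholded global minimizers of the smoothed cost tend to the solution of $\mathcal P_0$. Convergence of the algorithm then rests on three hypotheses:

1. The inner loop finds a global minimizer.
2. $\mathcal P_0$ has a unique solution, and its perturbed solution sets are bounded.
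3. $m=n$ and $\lambda=1/n^2$.

Under the third hypothesis, $(0,Y)$ costs at most $1$, while any pair with $L\ne0$ costs at least $1$. A unique solution must therefore have zero low-rank part.

We prove two improvements. **Theorem 1**, the main result, bounds the error of the gradient iterates themselves and uses none of these hypotheses. It allows a rank of order $n$ and a constant corrupted fraction simultaneously; both orders are the largest possible. **Theorem 2** concerns global minimizers, as in [1]. It removes the third hypothesis and establishes recovery for generic data up to a sharp threshold.

### B. Related Works

Smoothed ℓ₀ minimization for vectors was developed in [2], and a spline version was fully analyzed in [3]. The smoothed rank analysis in [4], like that in [1], assumes global optimality of the inner loop.

For a uniformly random support, Principal Component Pursuit corrects a constant fraction of errors when $r\lesssim n/(\mu\log^2m)$, where $\mu$ is the incoherence [5]. For arbitrary supports, the convex and non-convex guarantees of [6]–[8] allow a fraction at most of order $1/(\mu r)$. At linear rank, this is a bounded number of errors per row. With dense noise, [9] obtains near-optimal error for bounded rank and condition number, under a fraction $O(1/\log m)$ of randomly placed and signed outliers.

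Recent non-convex results are local. The factorized ℓ₁ loss has a local minimum at the truth for ranks up to about $\sqrt n$ [10], and ℓ₀ alternating minimization converges locally under a contraction condition [11].

Theorem 1 is global and allows order $n$ errors per row on any fixed support, at rank of order $n$. In exchange, it needs a random column space and random signs, which [5]–[8] do not. For Theorem 2, one obstacle is that the set of low-rank plus sparse matrices is not closed [12].

Several tools are borrowed. The Fourier treatment of matrix functions is standard [13], and splitting test vectors by coordinate size is in the spirit of [14]. Dimension counting for matrix rigidity goes back to [15]. The tensor description of completion appears in [16], and arguments related to Lemmas 6 and 7 appear in [17] and [18]. The threshold argument in Lemma 7 follows [19].

### C. Outline

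Section II collects preliminaries, and Section III gives the algorithm. Section IV proves both theorems. Section V derives recovery guarantees, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the spectral, Frobenius and largest-entry norms, and $\odot$ for the entrywise product. A *line* is a row or a column. The largest root mean square of a line is
$$\|X\|_\diamond=\max\Big\{\max_i\frac{\|e_i^TX\|}{\sqrt n},\ \max_j\frac{\|Xe_j\|}{\sqrt m}\Big\}.$$
For an odd function $g$, the matrix $g(X)$ is obtained by applying $g$ to the singular values, and $g[X]$ by applying it to the entries.

For matrices $\Delta_e$ indexed by the $mn$ positions $e$, put
$$J(\Delta)=\sup_{\|W\|_F\le1}\Big(\sum_e\langle W,\Delta_e\rangle^2\Big)^{1/2}.$$
This is the spectral norm of the matrix with columns $\operatorname{vec}\Delta_e$. In particular, it bounds the Euclidean norm of each row and column of that matrix.

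Constants $C,c>0$ may change from line to line. They depend only on the function $f$ below.

### B. The Family of Smoothed ℓ₀-norm Functions

As in [1], let $f:\mathbb R\to[0,1]$ be analytic and unimodal, equal to $1$ only at $0$, and vanishing at infinity. Set
$$R_\delta(L)=\sum_i\big(1-f(\sigma_i(L)/\delta)\big),\qquad S_\tau(E)=\sum_{i,j}\big(1-f(E_{ij}/\tau)\big).$$

**Definition 1.** The function $f$ is *admissible* if it is even, $f''(0)<0$, and $\psi=f'/f''(0)$ satisfies
$$|\psi(x)|\le C/|x|,\qquad \psi(x)=\int e^{isx}\,d\nu(s),\qquad \int(1+s^2)\,d|\nu|(s)<\infty$$
for some complex measure $\nu$.

The Gaussian and homographic choices of [1] give $\psi(x)=xe^{-x^2/2}$ and $\psi(x)=x/(1+x^2)^2$. Their Fourier transforms are multiples of $se^{-s^2/2}$ and $se^{-|s|}$, so both are admissible.

For admissible $f$, the function $\psi$ is odd, $\psi'(0)=1$, and $\psi,\psi',\psi''$ are bounded. Hence
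$$|\psi(x)|\le C\min(|x|,|x|^{-1}),\qquad |1-\psi'(x)|+|1-\psi(x)/x|\le C\min(1,|x|).\tag{1}$$
We write $\psi_\delta(x)=\delta\psi(x/\delta)$.

### C. Concentration Facts

**(F1)** Let $U$ be uniform among $m\times r$ matrices with orthonormal columns, $r<m$. Put $d(U,U')=\min\{\|Q-I\|_F:Q\in SO(m),\ QU=U'\}$. Every 1-Lipschitz $F$ satisfies $\Pr(|F-\mathrm EF|\ge u)\le Ce^{-cmu^2}$ [20, Ch. 5]. Consequently, $\Pr(d(U,\mathbb A)\ge u)\le Ce^{-cmu^2}$ whenever $\Pr(\mathbb A)\ge1/4$.

**(F2)** Let $\xi$ be a uniform sign vector, and let $\xi^e$ be $\xi$ with coordinate $e$ flipped. If $\sum_e(F(\xi)-F(\xi^e))_+^2\le\ell^2$ everywhere, then $\operatorname{Var}F\le\ell^2$ and $\Pr(F\ge\mathrm EF+u)\le e^{-u^2/(2\ell^2)}$ [21, Thms. 3.1 and 6.7].

**(F3)** The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. For two such nets, $\|X\|\le2\max|x^TXy|$.

## III. Proposed Algorithm

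### A. Main Idea

A gradient step of size $\delta^2/|f''(0)|$ on $R_\delta$ sends $L$ to $L-\psi_\delta(L)$. The corresponding step on $S_\tau$ sends $E$ to $E-\psi_\tau[E]$. We alternate these steps and restore feasibility between them, as in [1, (11)].

We make three changes to the algorithm of [1]. We use a simpler initialization, omit its two accelerating thresholding steps, and take $\delta$ of order $\sqrt m\,\tau$ in place of $\delta=\tau$. The last choice reflects the fact that independent entries of size $\tau$ produce singular values of size $\sqrt m\,\tau$.

### B. The Algorithm

**Algorithm 1.** The inputs are $Y$, a factor $\alpha\in[1/2,1)$, an inner-loop length $K\ge1$ and a constant $\kappa$. Let $L_0=0$, and let $\tau_0$ be the least integer power of $2$ that is at least $2\|Y\|_F$. For $t=0,1,\dots$, compute
$$\begin{aligned}
\tau_t&=\tau_0\alpha^{\lfloor t/K\rfloor},\qquad \delta_t=\kappa\sqrt m\,\tau_t,\\
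E_t&=(Y-L_t)-\psi_{\tau_t}[Y-L_t],\\
L_{t+1}&=(Y-E_t)-\psi_{\delta_t}(Y-E_t).
\end{aligned}$$
Each step uses one SVD, and the widths shrink by a factor of at most $2$ per step.

## IV. Convergence Analysis

### A. Convergence of the Iterates

Let $f$ be admissible. Fix $\epsilon>0$ sufficiently small in terms of $f$, and then $\beta_0>0$ sufficiently small in terms of $f$ and $\epsilon$. Take any $\kappa\ge\epsilon^{-2}$ and $0<\beta\le\beta_0$, and set
$$\theta=\epsilon^2\sqrt\beta,\qquad\gamma=\epsilon\theta/\kappa.$$
None of these numbers depends on the dimensions.

**Definition 2.** A matrix with orthonormal columns is *spread* if every submatrix formed by at most a fraction $\beta$ of its rows has spectral norm at most $\epsilon$.

**Assumption 1.** We have $L_o=U\Sigma V^T$ and $E_o=\xi\odot A$, where:

- $\Sigma$ is any fixed positive diagonal $r\times r$ matrix, and $A$ is any fixed $m\times n$ matrix.
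- $V$ is fixed and spread, and its rows have norm at most $\gamma$. In particular, $r\le\gamma^2n$.
- $U$ is uniform as in (F1), and $\xi$ is an independent matrix of independent uniform signs.

The matrix $A$ need not be sparse. Define its noise level, with the minimum taken entrywise, by
$$\tau_*=\inf\{\tau>0:\ \|\min(|A|/\tau,1)\|_\diamond\le\gamma\}.$$
If at most a fraction $\gamma^2$ of each line of $A$ is nonzero, then $\tau_*=0$.

We consider only times with $\tau_t>\tau_*$. Until the last step of Theorem 1, we treat $\tau_0$ as a fixed number with $\tau_0\ge\|L_o\|_F$.

The errors $H_t=L_t-L_o$ and $Z_t=E_o-E_t$ obey
$$Z_t=\mathcal S(H_t):=H_t+\psi_{\tau_t}[E_o-H_t],\qquad H_{t+1}=\mathcal R(Z_t):=Z_t-\psi_{\delta_t}(L_o+Z_t).$$
We drop time indices when discussing one step.

**Definition 3.** The matrix $U$ is *good* if it is spread and its rows have norm at most $2\gamma\sqrt{n/m}$. Put $\Phi_t=\max_{s<t}\|Z_s\|/\delta_s$, with $\Phi_0=0$. The pair $(U,\xi)$ is *$t$-regular* if $U$ is good and $\Phi_t\le3\epsilon$.

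We will show that a regular trajectory is insensitive to changes in $U$ and $\xi$. Concentration then keeps it regular for another step.

**Lemma 1.** *The derivative of $X\mapsto\psi_\delta(X)$ satisfies*
$$\|D\psi_\delta(X)\Delta\|_F\le C\|\Delta\|_F,\qquad \|(D\psi_\delta(X)-D\psi_\delta(X'))\Delta\|_F\le \frac C\delta\|X-X'\|\,\|\Delta\|_F.$$
*For any family $(\Delta_e)$, the remainders $N_e=\psi_\delta(X+\Delta_e)-\psi_\delta(X)-D\psi_\delta(X)\Delta_e$ satisfy*
$$J(N)\le C\sqrt m\,J(\Delta)^2/\delta.\tag{2}$$

*Proof.* By scaling, take $\delta=1$. Write $\tilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Since $\psi$ is odd, $\widetilde{\psi(X)}=\int e^{is\tilde X}d\nu(s)$. By Duhamel's formula, the derivative of the integrand is
$$is\int_0^1e^{isu\tilde X}\tilde\Delta e^{is(1-u)\tilde X}du.$$
The first two bounds follow from unitarity and $\|e^{is\tilde X}-e^{is\tilde X'}\|\le|s|\|X-X'\|$.

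Applying Duhamel's formula twice gives
$$\tilde N_e=-\int s^2\int_0^1\!\!\int_0^u e^{isv\tilde X}\,\tilde\Delta_e\,e^{is(u-v)(\tilde X+\tilde\Delta_e)}\,\tilde\Delta_e\,e^{is(1-u)\tilde X}\,dv\,du\,d\nu(s).$$
Pair the matrix product with $\tilde W$, where $\|W\|_F\le1$. The result has modulus at most $\|W'\tilde\Delta_e\|_F\|\tilde\Delta_e\|_F$, where $W'=e^{is(1-u)\tilde X}\tilde We^{isv\tilde X}$ does not depend on $e$.

For a unit vector $x$,
$$\sum_e\|x^T\Delta_e\|^2=\sum_j\sum_e\langle xe_j^T,\Delta_e\rangle^2\le nJ(\Delta)^2.$$
Together with the transposed estimate, this gives $\|\sum_e\tilde\Delta_e^2\|\le mJ(\Delta)^2$. Therefore
$$\sum_e\|W'\tilde\Delta_e\|_F^2\|\tilde\Delta_e\|_F^2\le4mJ(\Delta)^4.$$
Minkowski's integral inequality proves (2). ∎

Let $C_0=2(1+\sup|\psi|+\sup|\psi'|+\sup|\psi''|)$. Call $M$ a *mask* if $\|M\|_\infty\le C_0$ and $\|M\|_\diamond\le3C_0\theta$.

**Lemma 2.** *If $\|H\|_\diamond,\|H'\|_\diamond\le\theta\tau$, then*
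$$\mathcal S(H)-\mathcal S(H')=M\odot(H-H')\quad\text{for a mask }M.\tag{3}$$
*If $U$ is good, then every mask $M$ and matrix $X$ satisfy*
$$\|e_i^T(M\odot X)V\|\le C\epsilon\|e_i^TX\|,\qquad\|U^T(M\odot X)e_j\|\le C\epsilon\|Xe_j\|.\tag{4}$$
*If also $\|Z\|\le3\epsilon\delta$, then*
$$\|D\mathcal R(Z)(M\odot X)\|_F\le C\epsilon\|X\|_F.\tag{5}$$

*Proof.* The mean value theorem gives (3) with $|M|\le C_0\min\{1,(|A|+|H|+|H'|)/\tau\}$ entrywise. This is a mask because $\tau>\tau_*$ and $\gamma\le\theta$.

In any line of a mask, at most a fraction $\beta$ of the entries exceed $3C_0\epsilon^2$ in modulus. Use spreadness on those entries and this bound on the others. It follows that $\|\operatorname{diag}(e_i^TM)V\|$ and $\|\operatorname{diag}(Me_j)U\|$ are at most $C\epsilon$, which proves (4).

If $U^TX=0$ and $XV=0$, then $\psi_\delta(L_o+sX)=\psi_\delta(L_o)+\psi_\delta(sX)$, so $D\mathcal R(0)X=0$. For general $X$, Lemma 1 thus gives
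$$\|D\mathcal R(Z)X\|_F\le C\big(\|U^TX\|_F+\|XV\|_F+\epsilon\|X\|_F\big).$$
Apply this to $M\odot X$ and use (4). ∎

Write $\Delta_eZ_t=Z_t(U,\xi^e)-Z_t(U,\xi)$, and define $\Delta_eH_t$ likewise.

**Lemma 3.** *Let $(U,\xi)$ be $t$-regular.*

*(a) We have $\|H_t\|\le C\delta_t$ and $\|H_t\|_\diamond\le\theta\tau_t$.*

*(b) We have $\|Z_t\|_F\le z_t\delta_t$, for nonrandom numbers $z_t\ge0$ with $\sum_tz_t\le Cm^2K/(1-\alpha)$.*

*(c) Suppose $Q\in SO(m)$ and $(QU,\xi)$ is also $t$-regular, with errors $H'_t,Z'_t$. Then there is a mask $M$ such that, for all $W$,*
$$|\langle W,Z_t-Z'_t\rangle|\le C\delta_t\|M\odot W\|_F\|Q-I\|_F.$$

*(d) We have $J(\Delta Z_t)\le C\tau_t$. The pairs $(U,\xi^e)$ need not be regular.*

*Proof.* Each part is an induction along the trajectory. A superscript $+$ denotes the next step.

(a) Both bounds hold for $H_0=-L_o$, by the row bounds on $U,V$. Also $\|H^+\|\le\|Z\|+C\delta\le C\delta$.

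Put $X=L_o+Z$. Then $L^+=X\Gamma$, where $\Gamma=g((X^TX)^{1/2})$ and $g(\sigma)=1-\psi_\delta(\sigma)/\sigma$, with $g(0)=0$. By (1), $\|\Gamma\|\le C$ and $\Gamma^2\preceq CX^TX/\delta^2$. Hence
$$\|\Gamma(I-VV^T)\|\le C\|Z\|/\delta\le C\epsilon.$$
Since $H^+=UU^T(H^+-Z\Gamma)+Z\Gamma$, we obtain
$$\|e_i^TH^+\|\le C\delta\|e_i^TU\|+C\|e_i^TZV\|+C\epsilon\|e_i^TZ\|.$$
By (3) and (1),
$$Z=\psi_\tau[E_o]+M\odot H,\qquad\|\psi_\tau[E_o]\|_\diamond\le C\gamma\tau.\tag{6}$$
Now (4) gives $\|e_i^TH^+\|/\sqrt n\le C(\kappa\gamma+\epsilon\theta)\tau$. The transposed argument, with $\|e_j^TV\|\le\gamma$, gives the same bound for $\|H^+e_j\|/\sqrt m$. Thus $\|H^+\|_\diamond\le C\epsilon\theta\tau\le\theta\tau/2\le\theta\tau^+$.

(b) Define the nonrandom numbers
$$w_t=\sum_l|\psi(\Sigma_{ll}/\delta_t)|+\sum_{i,j}|\psi(A_{ij}/\tau_t)|.$$
By (1) and summation of geometric series, $\sum_tw_t\le Cm^2K/(1-\alpha)$. Write $H^+=-\psi_\delta(L_o)+\int_0^1D\mathcal R(sZ)Z\,ds$. Equations (5) and (6) give
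$$\|H^+\|_F\le\tfrac14\|H\|_F+C\delta w,\qquad\|Z\|_F\le C(\|H\|_F+\delta w).$$
So $\|H_t\|_F\le v_t\delta_t$, where $v_0=1$ and $v_{t+1}=v_t/2+Cw_t$. Take $z_t=C(v_t+w_t)$.

(c) The identity $\psi_\delta(QL_o+Z')=Q\psi_\delta(L_o+Q^TZ')$ and Lemma 1 give
$$\|\psi_\delta(QL_o+Z')-\psi_\delta(L_o+Z')\|_F\le C(\delta+\|Z'\|)\|Q-I\|_F.$$
This bound does not involve $\Sigma$. Before time $t$, the segment from $Z'$ to $Z$ lies in the spectral ball of radius $3\epsilon\delta$. Integrating (5) along it and using (3), we get
$$\|H^+-H'^+\|_F\le\tfrac14\|H-H'\|_F+C\delta\|Q-I\|_F.$$
Initially $\|H_0-H'_0\|_F\le\delta_0\|Q-I\|_F$. Hence $\|H_t-H'_t\|_F\le C\delta_t\|Q-I\|_F$. Apply (3) once more.

(d) Put $h=J(\Delta H)/\tau$, which is initially zero. First change $H$ and then change the sign at $e$. Entrywise Taylor expansion gives
$$\Delta_eZ=M\odot\Delta_eH+\tau M'\odot\mathbf 1_e+\Theta_e,\qquad|(\Theta_e)_{ij}|\le C(\Delta_eH)_{ij}^2/\tau.$$
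Here $\mathbf 1_e$ is the matrix unit at $e$, and $M_{ij}=1-\psi'((E_o-H)_{ij}/\tau)$. The sign change contributes $|M'_e|\le C_0\min(1,|A_e|/\tau)$. Both $M$ and $M'$ are masks.

The matrix with columns $\operatorname{vec}\Theta_e$ has absolute row and column sums at most $Ch^2\tau$. Schur's test gives $J(\Theta)\le Ch^2\tau$. Therefore $J(\Delta Z)\le C\tau$ whenever $h\le1$.

Next expand $\mathcal R$ at $Z$. Apply (5) to the two masked terms, Lemma 1 to $\Theta$, and (2) to the remainder. For $h\le1$,
$$h^+\le C\big(\epsilon(h+1)+h^2+1/\kappa\big)\le C_1(\epsilon+h^2).$$
For small $\epsilon$, this preserves the bound $h\le2C_1\epsilon\le1$. ∎

Part (d) holds only at regular points, so we need a local form of (F2).

**Lemma 4.** *Let $u\ge4\ell$ and $\Pr(F\le0)\ge1/4$. Suppose that, whenever $F(\xi)\le u+\ell$,*
$$\max_e|F(\xi)-F(\xi^e)|\le\ell,\qquad\sum_e(F(\xi)-F(\xi^e))_+^2\le\ell^2.$$
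*Then $\Pr(F\ge u)\le e^{-u^2/(8\ell^2)}$.*

*Proof.* If $F(\xi)>u+\ell$, no neighbor has value at most $u$, by the hypothesis at that neighbor. Thus $\min(F,u)$ satisfies the condition of (F2) everywhere. Its mean is at most $2\ell$ by Chebyshev's inequality. The tail bound in (F2) finishes the proof. ∎

**Lemma 5.** *There are fixed sets $\mathbb W_1,\mathbb W_2$ in the Frobenius unit ball, of sizes at most $81^m$ and $(9e/\beta)^{2\beta m}$, such that*
$$\|Z\|\le6\max_{W\in\mathbb W_1\cup\mathbb W_2}|\langle W,Z\rangle|\quad\text{for all }Z.$$
*Moreover, $\|M\odot W\|_F\le C\epsilon^2$ for every mask $M$ and every $W\in\mathbb W_1$.*

*Proof.* Take $x\in\mathbb R^m$ and $y\in\mathbb R^n$ from the nets in (F3). Let $x'$ and $y'$ retain the coordinates of modulus above $(\beta m)^{-1/2}$ and $(\beta n)^{-1/2}$, respectively. Let $\mathbb W_1$ consist of the matrices
$$xy^T-x'y'^T=(x-x')y^T+x'(y-y')^T.$$
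Each satisfies $\|M\odot W\|_F\le2\|M\|_\diamond/\sqrt\beta\le C\epsilon^2$.

The vectors $x',y'$ have at most $\lfloor\beta m\rfloor$ and $\lfloor\beta n\rfloor$ nonzero coordinates. Take a net on every coordinate subspace of these dimensions, and let $\mathbb W_2$ consist of the outer products. Its size follows from $\binom mk\le(em/k)^k$. Applying (F3) twice bounds $\|Z\|$ by twice the maximum over $\mathbb W_1$ plus four times the maximum over $\mathbb W_2$. ∎

**Theorem 1.** *Under Assumption 1, with probability at least $1-C'\frac{K}{1-\alpha}m^2e^{-c'n}$, the iterates of Algorithm 1 satisfy*
$$\|L_t-L_o\|\le C\delta_t,\qquad\|E_t-E_o\|\le\epsilon\delta_t$$
*simultaneously for all $t$ with $\tau_t>\tau_*$. The constants $C',c'>0$ depend only on $f,\kappa,\beta$.*

*Proof.* By Lemma 3(a), it suffices to show that $U$ is good and $\|Z_t\|\le\epsilon\delta_t$ at all these times.

*Step 1: $U$ is good.* Each row norm of $U$ is 1-Lipschitz and has mean at most $\sqrt{r/m}\le\gamma\sqrt{n/m}$. By (F1), the row bounds fail with probability at most $Cme^{-c\gamma^2n}$.

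For unit vectors $x,y$, the function $x^TUy$ is 1-Lipschitz and centered. By (F1) and (F3), spreadness fails with probability at most $(9e/\beta)^{\beta m}9^rCe^{-c\epsilon^2m}$. Since $r\le\beta m$ and $\beta_0$ is small, this is at most $Ce^{-c\epsilon^2m}$.

*Step 2: Only finitely many times matter.* Let $\mathbb B_t$ be the first-failure event $\{\Phi_t\le\epsilon<\Phi_{t+1}\}$. For good $U$, Lemma 3(b) rules out $\mathbb B_t$ unless $z_t>\epsilon$. Call such times *active*. Their number is
$$N\le\frac{Cm^2K}{\epsilon(1-\alpha)}.$$
Define
$$\mathbb G_t=\{U\text{ good}:\ \Pr\nolimits_\xi(\mathbb B_s)\le e^{-m}\text{ for all }s<t\}.$$
At inactive times, $\mathbb G_{t+1}=\mathbb G_t$. We prove by induction that, at active times,
$$\Pr(\mathbb G_t\setminus\mathbb G_{t+1})\le Ce^{-c\epsilon^2m}.\tag{7}$$
With $C'$ large and $c'$ small, the theorem is vacuous unless the bounds of Step 1, $Ne^{-m}$, and $N$ times the bound in (7) sum to at most $1/10$. In the induction we may therefore assume
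$$\Pr(\mathbb G_t)\ge1/2,\qquad\Pr\nolimits_\xi(\Phi_t>\epsilon)\le1/10\quad\text{for }U\in\mathbb G_t.$$

*Step 3: Concentration in the signs.* Fix $W\in\mathbb W_1\cup\mathbb W_2$. Put $X_W=\langle W,Z_t\rangle/\delta_t$ and $u=\epsilon/24$. Let $\mu_W(U)$ be the midpoint of the interval of medians of $X_W$ given $U$. For $U\in\mathbb G_t$ and either choice of sign, consider
$$F=\max\{\Phi_t-\epsilon,\ \pm(X_W-\mu_W)\}.$$
Then $\Pr_\xi(F\le0)\ge1/4$.

The function $F$ is a maximum of functions of the form $\text{constant}+\langle W',Z_s\rangle/\delta_s$, with $s\le t$ and $\|W'\|_F\le1$. Wherever $F\le2\epsilon$, the pair $(U,\xi)$ is $t$-regular. There Lemma 3(d) bounds each increment of $F$ by
$$\ell=C/(\kappa\sqrt m)\le C\epsilon^2/\sqrt m.$$
Applied to a function attaining the maximum, it also bounds the one-sided sum of squares by $\ell^2$. Lemma 4 gives
$$\Pr\nolimits_\xi(|X_W-\mu_W|\ge u)\le2e^{-cm/\epsilon^2}\le e^{-10m}.\tag{8}$$

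*Step 4: Concentration in the subspace.* Let $U,U'\in\mathbb G_t$. By (8) and Step 2, some single $\xi$ satisfies $\Phi_t\le\epsilon$ and $|X_W-\mu_W|<u$ for both. Lemmas 3(c) and 5 then give
$$|\mu_W(U)-\mu_W(U')|\le2u+\ell_W\,d(U,U'),\tag{9}$$
with $\ell_W=C\epsilon^2$ on $\mathbb W_1$ and $\ell_W=C$ on $\mathbb W_2$.

Replacing $(U,\xi)$ by $(-U,-\xi)$ negates every iterate. Hence $\mathbb G_t$ is symmetric and $\mu_W$ is odd. The set $\{U\in\mathbb G_t:\mu_W\le0\}$ therefore has probability at least $1/4$. By (9), every point of $\mathbb G_t$ with $\mu_W>3u$ is at distance at least $u/\ell_W$ from this set. By (F1), symmetry and a union bound,
$$\Pr\big(U\in\mathbb G_t,\ \max_W|\mu_W|>3u\big)\le C\,81^me^{-cm/\epsilon^2}+C(9e/\beta)^{2\beta m}e^{-c\epsilon^2m}.$$
Our choices of $\epsilon$ and $\beta_0$ make this at most $Ce^{-c\epsilon^2m}$.

For every other $U\in\mathbb G_t$, (8) and Lemma 5 give $\|Z_t\|\le24u\delta_t=\epsilon\delta_t$, except with probability $2\cdot81^me^{-10m}\le e^{-m}$ over $\xi$. Such a $U$ lies in $\mathbb G_{t+1}$. This proves (7). Summing over active times gives the asserted probability for fixed $\tau_0$.

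*Step 5: The initial width.* Let $\omega^2=\|\Sigma\|_F^2+\|A\|_F^2$. Given $\xi$, the function $\langle E_o,L_o\rangle$ of $U$ is centered and $\omega^2/2$-Lipschitz. Thus $\omega^2/2\le\|Y\|_F^2\le3\omega^2/2$, except with probability $Ce^{-cm}$.

On this event, $\tau_0$ is one of at most two nonrandom powers of $2$ in $[\sqrt2\,\omega,2\sqrt6\,\omega)$. Both exceed $\|L_o\|_F$. A union bound over them completes the proof. ∎

### B. Convergence of the Minimizers

Here $f$ need not be admissible. Let $G=R_\delta(L)+\lambda S_\tau(E)$, where $\tau$ is any fixed positive multiple of $\delta$. The case $\tau=\delta$ is the objective of [1]. The *cost* of a pair means its objective in $\mathcal P_0$, and $v_o$ denotes the cost of $(L_o,E_o)$.

**Definition 4.** The pair $(L_o,E_o)$ is a *stable solution* if it is the limit of every sequence of pairs whose costs are at most $v_o$ and whose sums tend to $Y$.

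A stable solution is the unique solution of $\mathcal P_0$. Under Assumption 1 of [1], the solution is stable, by Lemmas 1 and 2 there.

**Definition 5.** A set $\Omega$ of positions is *$(a,b)$-free* if the tensors $x_i\otimes y_j$, $(i,j)\in\Omega$, are linearly independent for generic $x_i\in\mathbb C^a$ and $y_j\in\mathbb C^b$.

Freeness persists when $a$ or $b$ increases.

**Lemma 6.** *Let $1\le r\le n-2$, let $\Omega$ be $(m-r-1,n-r-1)$-free, and put $\lambda=1/(m+n-2r)$. Then $(L_o,E_o)$ is a stable solution for almost every choice of rank-$r$ factors of $L_o$ and of a matrix $E_o$ supported on $\Omega$.*

*Proof.* We work over $\mathbb C$; nonempty Zariski open conditions hold for almost all real parameters.

Let $x_i,y_j$ be the images of the coordinate vectors modulo the column and row spaces of $L_o$. Up to a choice of bases, they are generic in dimensions $m-r$ and $n-r$. The kernel of the map $e_ie_j^T\mapsto x_i\otimes y_j$ is the tangent space $\mathbb T$ to the rank-$r$ matrices at $L_o$. Hence $\mathbb T\cap\mathbb C^\Omega=0$.

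Write $\bar w$ for the image of $w\in\mathbb C^m$. The tensors of $\Omega$ outside column $j$ remain independent when the second factor is taken modulo $y_j$. Consequently,
$$we_j^T\in\mathbb T+\mathbb C^\Omega\quad\Longrightarrow\quad\bar w\in\operatorname{span}\{x_i:(i,j)\in\Omega\}.\tag{10}$$

The pairs with rank at most $k$ and support in $\Lambda$ form an irreducible variety of dimension $k(m+n-k)+|\Lambda|$. Let $\mathbb X_{k,\Lambda}$ be the Zariski closure of their sums, and put $\mathbb X=\mathbb X_{r,\Omega}$.

The sum map to $\mathbb X$ has generically injective differential. It is therefore finite, and hence proper, over a dense open set [22, Exercise II.3.7]. A generic $Y$ lies in this set. It is also a smooth point of $\mathbb X$ with tangent space $\mathbb T+\mathbb C^\Omega$, and it avoids every $\mathbb X_{k,\Lambda}$ that does not contain $\mathbb X$.

Take a sequence as in Definition 4, and any subsequence with constant rank $k$ and support $\Lambda$. Then $Y\in\mathbb X_{k,\Lambda}$, so $\mathbb X\subseteq\mathbb X_{k,\Lambda}$. Comparing dimensions gives
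$$(k-r)(m+n-2r)+|\Lambda|-|\Omega|\ge(k-r)^2.$$
The cost bound makes the left side nonpositive. Thus $k=r$, $|\Lambda|=|\Omega|$ and $\mathbb X_{r,\Lambda}=\mathbb X$.

For $(i,j)\in\Lambda$, the line $Y+se_ie_j^T$ now lies in $\mathbb X$, so (10) applies with $w=e_i$. A column of $\Omega$ has at most $m-r-1$ positions, and any $m-r$ of the $x_i$ are independent. Hence $(i,j)\in\Omega$, and $\Lambda=\Omega$. Properness shows that the subsequence is bounded.

Let $(L,E)$ be a limit point and let $w$ be a column of $L$. Every line $Y+swe_j^T$ lies in $\mathbb X$. By (10), $\bar w\otimes y_j$ is a combination of the tensors of $\Omega$ in column $j$, for every $j$. The $y_j$ are nonzero and linearly dependent, so independence of the tensors of $\Omega$ forces $\bar w=0$. Therefore $L-L_o\in\mathbb T\cap\mathbb C^\Omega=0$. ∎

**Lemma 7.** *Let $m=n$ and $a\le n$.*

*(a) A set with at most $d$ positions per line is $(a,a)$-free if $4dn<a^2$.*

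*(b) Let $a/n\to1-\rho\in(0,1)$. If $\Omega$ contains each position independently with fixed probability $p<(1-\rho)^2$, then it is $(a,a)$-free with probability tending to one.*

*Proof.* (a) A linear relation is a nonzero matrix $M$ on the given set with $P_1MP_2^T=0$, where $P_1,P_2$ have columns $x_i,y_j$. A matrix of rank $h$ is a rational function of $h$ suitable rows and $h$ suitable columns. The possible $M$ of rank $h$ thus form a set of dimension at most $2dh$.

Fix $M=M_1M_2^T$, with $h$ columns in each factor. The condition $\operatorname{rank}(P_1M_1)=s$ has codimension $(a-s)(h-s)$, where $s\le\min(a,h)$. The relation then imposes $as$ independent conditions on $P_2$. The total codimension is
$$ah-s(h-s)\ge\min(ah/2,a^2)\ge a^2h/(2n)>2dh.$$
So a generic pair $(P_1,P_2)$ admits no relation.

(b) Fix generic vectors. Let $q(p)$ be the probability that the tensor at a given position $e$ is spanned by those of $\Omega\setminus\{e\}$. The expected dimension of the span of $\Omega$ has derivative $n^2(1-q(p))$. Hence
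$$\int_0^1(1-q(s))\,ds=a^2/n^2.\tag{11}$$

The event defining $q$ is increasing. It is invariant under permutations of the other rows and columns, whose orbits have size at least $n-1$. Let $I$ be the largest probability that a position is pivotal. Russo's formula gives $q'\ge(n-1)I$, and Talagrand's inequality [23] gives $q'\ge c\,q(1-q)\log(1/I)$. Together they give $q'\ge c\,q(1-q)\log n$.

If $q(p)$ stayed bounded away from zero along a subsequence, then $q(s)\to1$ there for every $s>p$. This contradicts (11), so $q(p)\to0$.

Let $\Lambda\subseteq\Omega$ consist of the positions that occur in some relation. It suffices to show that $\Lambda$ is free. Its expected size is $pq(p)n^2=o(n^2)$. Fix a small $\eta>0$. With probability tending to one, $|\Lambda|\le\eta^2n^2$ and every line of $\Omega$ has at most $(p+\eta)n\le a-\eta n$ positions.

Delete the lines containing more than $\eta n$ positions of $\Lambda$. At most $\eta n$ rows and $\eta n$ columns are deleted. By (a), the remainder is $(a',a')$-free for $a'=a-\lfloor\eta n\rfloor$.

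Adding a new column $j$ with at most $a_1$ positions to an $(a_1,a_2)$-free set gives an $(a_1,a_2+1)$-free set, as one sees by reducing modulo $y_j$. The same holds for rows. Restoring the deleted lines one at a time shows that $\Lambda$ is $(a,a)$-free. ∎

**Theorem 2.**

*(a) Let $m,n$ and $\lambda>0$ be arbitrary. If $(L_o,E_o)$ is a stable solution, then any feasible pairs with $G\le v_o$ converge to it as $\delta\to0$. This includes all global minimizers of $G$.*

*(b) Let $m=n\to\infty$ and $r=\lfloor\rho n\rfloor$, with $0<\rho<1$. Let the support contain each position independently with probability $p$. With probability tending to one, the following hold for almost all factors and outlier values:*

- *If $p<(1-\rho)^2$, then $(L_o,E_o)$ is a stable solution for $\lambda=1/(2n-2r)$, so the minimizers converge to it.*
- *If $p>(1-\rho)^2$, then there is no $\lambda>0$ for which minimizers converge to it.*

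*Proof.* (a) We adapt the thresholding argument of [1]. Set to zero the singular values of $L$ and the entries of $E$ of modulus at most $\sqrt\delta$. This moves the pair by $o(1)$. Each surviving term contributes $1-o(1)$ to $R_\delta$ or $S_\tau$, so the new pair costs at most $(1+o(1))v_o$.

Costs take finitely many values, so this cost is eventually at most $v_o$. Stability gives convergence. Minimizers qualify because $G$ never exceeds the cost.

(b) The first claim follows from Lemmas 6 and 7.

For the second, $|\Omega|>(n-r)^2$ with probability tending to one. Any $n\times n$ matrix can be brought to rank at most $r$ by changing at most $(n-r)^2$ entries: if its rank exceeds $r$, cancel the Schur complement of an invertible $r\times r$ submatrix. Thus $\inf G\le v_o-\lambda$ for every $\delta$. But $\liminf G\ge v_o$ along any pairs converging to $(L_o,E_o)$ as $\delta\to0$. ∎

## V. Applications

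The probabilities below have the form given in Theorem 1.

### A. Exact Recovery

Suppose that at most a fraction $\gamma^2$ of each line is corrupted. Then $\tau_*=0$, so $(L_t,E_t)\to(L_o,E_o)$ geometrically. With $K=1$ and $\alpha=1/2$, accuracy $\eta$ requires $O(\log(m\|Y\|_F/\eta))$ SVDs. The algorithm is given neither the rank nor the sparsity.

The experiments in [1] use products of independent Gaussian factors and random outlier signs. In that model $U$, $\Sigma$ and $V$ can be taken independent, with $U,V$ uniform. The argument of Step 1 shows that $V$ satisfies Assumption 1 with probability $1-C'ne^{-c'n}$ whenever $r\le\gamma^2n/4$. Theorem 1 therefore covers this model at linear rank.

If also $m=n$ and the outlier values have a joint density, Lemmas 6 and 7(a) apply. The limit of the iteration is then almost surely the unique solution of $\mathcal P_0$ with $\lambda=1/(2n-2r)$.

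### B. Dense Noise

Suppose instead that, in each line, all but a fraction $\gamma^2/2$ of the entries of $A$ have modulus at most $\sigma>0$. Then $\tau_*\le\sqrt2\,\sigma/\gamma$. Stop at the first $t$ with $\tau_t\le4\sigma/\gamma$. Either $\tau_t>\tau_*$, or $t=0$ and the error is at most $\tau_0$. In both cases,
$$\|L_t-L_o\|\le C'\sigma\sqrt m.$$
The best rank-$r$ approximation of $L_t$ is therefore within $C'\sigma\sqrt{rm}$ of $L_o$ in Frobenius norm. This is the usual error order of PCA under Gaussian noise without outliers. It has no logarithmic factor and does not depend on the condition number or the outlier sizes.

## VI. Conclusion

The two-width smoothed ℓ₀ iteration converges without a minimization oracle, at linear rank and with a constant corrupted fraction on any fixed support. Its objective, at one width or two, recovers generic decompositions up to the sharp threshold $p=(1-\rho)^2$. The constants in Theorem 1 are small and have not been optimized. We do not claim that the iteration reaches the threshold of Theorem 2, and convergence of the single-width iteration remains open.
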